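\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DTC}{\operatorname{DTC}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{D_{\min}}

\begin{document}
\title{Joint Identification and Sensing with Noisy Quantum Feedback and Delay:\\
The Capacity--Distortion Function for a Classical Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender that probes a channel learns about the channel state, and about the
receiver's observation, from one returning signal. We study joint
identification and sensing when this echo is a finite-dimensional quantum
system that returns after a fraction $\alpha<1$ of the block. Channel inputs
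and receiver outputs are classical. The sender is randomized, has a quantum
memory, and estimates the states once all echoes have returned. We assume that
the forward capacity is positive and that one output letter can never be
excluded by measuring the echo. We then determine the capacity--distortion
function, at vanishing error probabilities, for every distortion above the
minimum. The formula is single-letter for $\alpha=0$ and is an optimization over
a time profile of single-letter quantities for $\alpha>0$. Unlike in the
classical model, sensing limits identification even when all inputs sense
equally well. The converse rests on a general theorem: after erasures at any
positive rate, the identification rate of a family of distributions is at most
their largest dual total correlation per letter. For classical feedback without
delay it shows, under the same assumptions, that the Ahlswede--Zhang lower bound
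for randomized encoding is the capacity.
\end{abstract}

\section{Introduction}

In identification (ID), the receiver only has to decide whether one message of
its choice was sent. The number of messages can then grow doubly exponentially
in the blocklength \cite{AD1}. Noiseless feedback increases the second exponent,
because it gives the two terminals common randomness \cite{AD2}. For noisy
feedback, Ahlswede and Zhang \cite{AZ} proved lower and upper bounds that differ
in general. A converse for common randomness does not close this gap, since the
two capacities are unequal in some models; see \cite{survey}.

In joint identification and sensing (JIDAS), the sender also uses the feedback
to estimate the channel state. The noiseless case was studied in \cite{LZDB},
and the recent refinements \cite{MDJ,GMFJD} also assume noiseless feedback.
Zhao, Boche, and Deppe \cite{ZBD} introduced noisy feedback into this model and
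stated bounds of the Ahlswede--Zhang type. They asked when the bounds coincide,
and they named delayed feedback and quantum systems as further directions.

The quantum question differs in kind from the classical one. A classical echo
can be copied, so the estimator and the encoder never compete for it, and the
distortion constraint acts only as an input cost. A quantum echo must serve both
purposes through one measurement. The sender may also store echoes and measure
them jointly, so the problem does not reduce to a fixed classical feedback
channel. Winter \cite{WinterID} studied ID over quantum channels with noiseless
feedback. Measurement compression \cite{WinterMC} and the distillation of common
randomness from quantum states \cite{DW} supply the ideas for our coding scheme.
To our knowledge, no matching ID converse for noisy echoes has been published.

This paper contains three results.
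\begin{enumerate}
\item We determine the capacity--distortion function for noisy quantum echoes
with a delay proportional to the blocklength, under assumptions (A1) and (A2)
below (Theorem~\ref{thm:main}).
\item We prove a converse for ID that does not depend on the feedback
architecture (Theorem~\ref{thm:dtc}). It involves the dual total correlation of
Han \cite{Han}. Austin \cite{Austin} showed that a law whose dual total
correlation is $o(n)$ is a mixture of near-product laws. We need a sharp
substitute when it is proportional to $n$, and obtain one by allowing Lipschitz
images of Gaussian measures as components (Lemma~\ref{lem:structure}).
\item We solve a qubit example in closed form. In it, feedback adds nothing to
the ID rate as the distortion approaches its minimum.
\end{enumerate}

\emph{Organization:} The model and the results are in Section~\ref{sec:model}.
Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse.
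Section~\ref{sec:ex} treats the example, and Section~\ref{sec:concl} lists what
remains open.

\emph{Notation:} Logarithms are natural. We write $H$ for Shannon or von Neumann
entropy, $H_2$ for binary entropy, $h$ for differential entropy, and
$D(\cdot\|\cdot)$ for divergence. The word $Y_{-t}$ is $Y^n$ without its $t$-th
letter, and $d_H$ is Hamming distance.

\section{System Model and Main Results}
\label{sec:model}

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite, and the states
$S_t$ are i.i.d.\ with law $P_S$. On input $x$ in state $s$, the receiver gets
$y$ with probability $W(y|x,s)$. An echo $Z_t$ is then produced in a state
$\rho_{x,s,y}$ on a fixed finite-dimensional space. The channel is memoryless.
Put
\[
\sigma_{x,y}=\sum_sP_S(s)W(y|x,s)\rho_{x,s,y},\qquad
\sigma_x=\sum_y\sigma_{x,y}.
\]
We assume throughout:
\begin{itemize}
\item[(A1)] The forward channel $\Tr\sigma_{x,y}$ has positive capacity.
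\item[(A2)] There are $y_0\in\mathcal Y$ and $\eps_0\in(0,1)$ such that
$\sigma_{x,y_0}\ge\eps_0\sigma_x$ for all $x$.
\end{itemize}
Assumption (A2) says that no measurement outcome on the echo excludes $y_0$. It
holds if the echo states have full rank and some output can be reached from
every input. It also holds, with $y_0=0$, in the binary example of \cite{ZBD}
whenever the feedback is noisy.

The echo $Z_t$ is available to the sender from slot $t+\ell_n$ on, where
$\ell_n\ge1$ and $\ell_n/n\to\alpha\in[0,1)$. Let $d(s,\hat s)$ be a finite
distortion measure on $\mathcal S\times\mathcal S$.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2,D)$ code has a strategy and a set
$\mathcal D_i\subset\mathcal Y^n$ for each message $i\le N$. In every slot, the
strategy applies a quantum instrument to its memory and the available echoes,
and the classical outcome is $X_t$. After all echoes have returned, a final
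measurement gives $\hat S^n$. For all $i\ne j$ and all $t$,
\[
\Pr[Y^n\notin\mathcal D_i\mid i]\le\lambda_1,\qquad
\Pr[Y^n\in\mathcal D_j\mid i]\le\lambda_2,\qquad
\E[d(S_t,\hat S_t)\mid i]\le D .
\]
\end{definition}

With $N^*$ the largest possible $N$, the capacity--distortion function is, as in
\cite{ZBD},
\[
C(\alpha,D)=\inf_{\lambda_1,\lambda_2>0}\ \liminf_{n\to\infty}
\frac{\log\log N^*}{n}.
\]
Let $\Dm$ be the least distortion attainable with one input and one measurement
of its echo.

A \emph{design} $\pi$ consists of a law $P_X$ and, for each $x$, a POVM
$\{\Lambda^x_{u,\hat s}\}$ on the echo with finitely many outcomes
$(U,\hat S)$. Let the system $R$ purify $\sigma_X$. Define
\begin{align*}
c(\pi)&=I(X;Y), & k(\pi)&=I(X,U;Y),\\
b(\pi)&=I(U;R|X)-I(U;Y|X), & d(\pi)&=\E\, d(S,\hat S).
\end{align*}
These are the transmission rate, the key rate, the binning rate, and the
distortion. Explicitly, with $\Lambda^x_u=\sum_{\hat s}\Lambda^x_{u,\hat s}$,
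\[
I(U;R|X=x)=H(\sigma_x)-\sum_uP(u|x)\,
H\big(\sigma_x^{1/2}\Lambda_u^x\sigma_x^{1/2}/P(u|x)\big).
\]
The pair $(S,Y)$ can be realized as the outcome of a measurement of $R$ that
depends on $X$. In particular $b(\pi)\ge0$.

A \emph{profile} is a step function $t\mapsto\pi_t$ on $[0,1]$. It is
\emph{$\zeta$-feasible} if $d(\pi_t)\le D$ for all $t$ and
\begin{equation}\label{eq:feas}
\int_s^1b(\pi_t)\,dt\le\int_{s+\alpha}^1c(\pi_t)\,dt+\zeta
\qquad\text{for all }s\in[0,1].
\end{equation}
The integral on the right is zero if $s+\alpha\ge1$. Let $F_\zeta(\alpha,D)$ be
the supremum of $\int_0^1k(\pi_t)\,dt$ over such profiles.

\begin{theorem}\label{thm:main}
Under (A1) and (A2), $C(\alpha,D)=F_0(\alpha,D)$ for all $D>\Dm$ and
$\alpha\in[0,1)$.
\end{theorem}

\begin{corollary}\label{cor:finite}
Under the same assumptions,
\begin{equation}\label{eq:single}
C(0,D)=\max\big\{I(X,U;Y):\ I(U;R|X)\le I(X,U;Y),\ \E\,d(S,\hat S)\le D\big\}.
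\end{equation}
For an integer $K\ge2$, $C(1/K,D)$ is the maximum of $K^{-1}\sum_jk(\pi_j)$ over
designs $\pi_1,\dots,\pi_K$ with $d(\pi_j)\le D$ and
$\sum_{l\ge j}b(\pi_l)\le\sum_{l>j}c(\pi_l)$ for all $j$. It suffices that $U$
take $(\dim Z)^2+3$ values.
\end{corollary}

\begin{remark}
Suppose that all echo states are diagonal. Replacing a POVM by its diagonal
keeps all classical statistics and can only lower $I(U;R|X)$, which becomes
$I(U;Z|X)$. The best estimator is then compatible with every $U$, and the first
constraint in \eqref{eq:single} reads $I(U;Z|X,Y)\le I(X;Y)$. So, under our
assumptions, the lower bound for randomized codes in \cite[Theorem 2]{ZBD} and
\cite{AZ} is the capacity.
\end{remark}

For a law $Q$ of a word $Y=(Y_1,\dots,Y_n)$, the dual total correlation is
\[
\DTC(Q)=H(Y)-\sum_tH(Y_t|Y_{-t}).
\]
Let $Y^{(\eps)}$ be $Y$ with each letter erased independently with probability
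$\eps$, and let $Q^{(\eps)}$ be its law.

\begin{theorem}\label{thm:dtc}
Fix a finite alphabet $\Sigma$, $\eps\in(0,1)$, $r\ge0$, and $\gamma>0$. Let
$\lambda_1+\lambda_2\le\gamma/(4(r+\gamma))$ and let $n$ be large. Suppose that
$P_1,\dots,P_N$ are laws on $\Sigma^n$ with $\DTC(P_i)\le nr$, and that there
are sets $\mathcal D_i$ with $P_i^{(\eps)}(\mathcal D_i)\ge1-\lambda_1$ and
$P_j^{(\eps)}(\mathcal D_i)\le\lambda_2$ for $j\ne i$. Then
$\log\log N\le n(r+7\gamma)$.
\end{theorem}

\section{Coding Scheme for the Achievability}
\label{sec:ach}

\subsection{Profiles with a margin}

Designs can be mixed: draw a label, use its design, and append the label to $U$.
Given $X$, the label is independent of $R$. Hence mixing averages $b$ and $d$,
while $c$ and $k$ are at least their averages.

This gives Corollary~\ref{cor:finite} from Theorem~\ref{thm:main}. For
$\alpha=0$, mix a profile over $[0,1]$. For $\alpha=1/K$, mix it over each
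interval $[(j-1)/K,j/K]$; both sides of \eqref{eq:feas} are then linear between
grid points. For each $x$, Carath\'eodory's theorem reduces the range of $U$
while preserving the average state of $R$, the entropies $H(R|U)$ and $H(Y|U)$,
and the distortion. Compactness gives the maxima.

For $0<\eps\le\eps_0$, assumption (A2) lets us define a channel with output
$\tilde Y$ by
\begin{equation}\label{eq:perturb}
\tilde\sigma_{x,y}=\frac{\sigma_{x,y}-\eps\one\{y=y_0\}\sigma_x}{1-\eps}.
\end{equation}
It has the same average echo states $\sigma_x$. The true channel arises from it
by erasing $\tilde Y$ with probability $\eps$ and writing $y_0$ for an erasure.
Taking $\eps=\eps_0$ gives $I(U;Y|X)\le(1-\eps_0)I(U;R|X)$, and so
\begin{equation}\label{eq:bgain}
b(\pi)\ge\eps_0I(U;Y|X).
\end{equation}

Let $x_0$ attain $\Dm$. Let $\pi_0$ have constant $U$, the best estimator for
each input, and a full-support input law so concentrated on $x_0$ that
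$d(\pi_0)<D$. By (A1), $c_0=c(\pi_0)>0$.

\begin{lemma}\label{lem:margin}
Let $0<\eta<1-\alpha$ and $\zeta\le\eta^2c_0/2$. At a loss of $O(\eta)$ in
$\int k$, any $\zeta$-feasible profile can be changed so that
\begin{enumerate}
\item $d(\pi_t)\le D-\eta(D-d(\pi_0))$ and $c(\pi_t)\ge\eta c_0$ for all $t$;
\item $U$ is constant for $t>1-\alpha-\eta$;
\item $\int_s^1b\le\int_{s+\alpha}^1c-\eta^2c_0/2$ for $s\le1-\alpha-\eta$.
\end{enumerate}
In particular, $F_\zeta\to F_0$ as $\zeta\to0$.
\end{lemma}
\begin{proof}
Discard $U$ for $t>1-\alpha-\eta$. By \eqref{eq:feas} and \eqref{eq:bgain}, this
loses at most $(\eta\log|\mathcal X|+\zeta)/\eps_0$. Then mix every design with
$\pi_0$, giving $\pi_0$ the weight $\eta$, and omit the label where $U$ is
constant. For $s\le1-\alpha-\eta$, the part $\pi_0$ contributes at least
$\eta^2c_0$ to $\int_{s+\alpha}^1c$ and nothing to $\int_s^1b$.
\end{proof}

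\subsection{Achievability proof of Theorem~\ref{thm:main}}

\emph{Code construction:} Take a profile as in Lemma~\ref{lem:margin} and a
large integer $J$. Mix the profile over $J$ equal intervals to get designs
$\pi_1,\dots,\pi_J$, with rates $b_j,c_j,k_j$. Use a prefix and a suffix of
$\lceil\sqrt n\rceil$ slots each, and between them $J$ blocks of equal length
$m$. Fill the fewer than $J$ remaining slots with $x_0$.

Put $a=\lceil\alpha J\rceil+2$. For large $n$, all echoes of block $j$ have
returned before block $j+a$ starts. Let $j_1$ be the last block whose interval
meets $[0,1-\alpha-\eta]$. For large $J$ and small $\delta>0$, we have
$j_1+a\le J$, all $c_j>\delta$, and
\begin{equation}\label{eq:hall}
\sum_{l=j}^{j_1}(b_l+3\delta)<\sum_{l=j+a}^J(c_l-\delta)\qquad(j\le j_1).
\end{equation}
Block $j$ uses an independent i.i.d.\ random channel code of rate $c_j-\delta$.
All codebook sizes are rounded to powers of two.

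\emph{Measurement of a block:} Fix $j\le j_1$. For each input word $x^m$, draw
words $u^m(w)$ independently from $\prod_tP(u_t|x_t)$, where $w$ ranges over
$M\approx e^{m(I(U;R|X)+\delta)}$ values. Let $\omega^x_{u,\hat s}$,
$\omega^x_u$, and $\omega^x$ be the conditional states of $R$ under $\pi_j$. The
quantum covering lemma \cite{AW,WinterMC} states that, at any rate above
$I(U;R|X)$ and for i.i.d.\ $X^m$,
\[
\E\Big\|\frac1M\sum_w\bigotimes_t\omega^{X_t}_{u_t(w)}
-\bigotimes_t\omega^{X_t}\Big\|_1\longrightarrow0 .
\]
Consider the \emph{ideal} experiment in which $w$ is uniform, $\hat S_t$ is
drawn from $P(\hat s|u_t(w),x_t)$, and $R^m$ is prepared in the state
$\bigotimes_t\omega^{x_t}_{u_t(w),\hat S_t}$. Its marginal on $R^m$ is close to
the true one, and the echoes purify the true one. By Uhlmann's theorem, there is
a measurement of the echoes whose outcome $(w,\hat S^m)$, jointly with $R^m$, is
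within expected trace distance $o(1)$ of the ideal experiment. The sender
applies this measurement when the echoes have returned. All other echoes are
measured only to estimate the state.

\emph{Common randomness generation:} The sender reports the initial bits of
$w_j$, at rate $b_j+3\delta$, in blocks numbered $j+a$ or higher. If $w_j$ is
too short, it is padded with zeros. By \eqref{eq:hall} there is room for these
bits: assign the bits of $w_{j_1},w_{j_1-1},\dots$ in turn to the latest free
message positions. All other positions carry fresh uniform bits. Let $\Theta$
consist of all $w_j$ and all fresh bits.

The receiver decodes the channel codes. It then looks for the word $u^m(w_j)$
that has the reported bits and is jointly typical with the inputs and outputs of
block $j$.

\emph{Error analysis:} Averaged over the codebooks, each input block is i.i.d.,
because its message does not depend on its own codebook. Measurements of
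different blocks act on different systems. We may therefore replace the blocks
one at a time by ideal experiments, at a total cost of $o(1)$ in variation.

In the ideal process, $\Theta$ is uniform on a set $\mathcal T$ with
\[
\log|\mathcal T|\ge m\sum_j(k_j-3\delta)-O(1).
\]
On average over the codebooks, the letters $(X,U,\hat S,S,Y)$ of block $j$ are
i.i.d.\ with the law of $\pi_j$. The wrong words with the reported bits have
rate at most $I(U;Y|X)-2\delta$, so the receiver recovers $\Theta$ with
probability $1-o(1)$. The expected distortion of every slot stays below $D$ by a
fixed margin.

We remove the random codebooks by Ahlswede's elimination method \cite{Ahl78}.
Draw $n$ independent realizations. By Hoeffding's inequality and a union bound
over the slots, they can be chosen so that their average distortion is at most
$D$ in every slot. At the same time, the average decoding error and the average
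distance of $\Theta$ from uniformity are $o(1)$. The sender picks one
realization at random and announces it in the prefix.

\emph{Message identification:} As in \cite{AD2}, take independent random maps
$f_i:\mathcal T\to\{1,\dots,n\}$. Two of them agree on more than a fraction
$2/n$ of $\mathcal T$ with probability at most $\exp(-2|\mathcal T|/n^2)$. So
there are $\lfloor\exp(|\mathcal T|/n^2)\rfloor$ maps with no such pair. The
suffix carries $f_i(\Theta)$. The receiver accepts message $i'$ if the decoded
value equals $f_{i'}(\hat\Theta)$. Both errors tend to zero.

In the prefix and the suffix, each code letter is replaced by $x_0$
independently, with a fixed probability close to one. This meets the distortion
constraint for every message. The resulting channel has positive capacity, which
suffices for $O(\log n)$ bits. Letting $\delta$ and $\eta$ tend to zero gives
$C(\alpha,D)\ge F_0(\alpha,D)$.

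\section{Converse Proof}
\label{sec:conv}

For an alphabet of size $q\ge2$ and $x\le1/2$, put
$\varphi(x)=H_2(x)+x\log q$. We often use Fano's inequality in the following
form. If two words over at most $q+1$ letters have expected Hamming distance at
most $xn$, then each has entropy at most $n\varphi(x)$ given the other.

\subsection{Converse of Theorem~\ref{thm:main}, given Theorem~\ref{thm:dtc}}

Fix a small $\eps$ and a message, and run its strategy on the channel
\eqref{eq:perturb}. We bound the dual total correlation of $\tilde Y^n$. In slot
$t$, realize the channel by preparing a purification of $\sigma_{X_t}$ on
$Z_tR_t$ and measuring $R_t$ to obtain $\tilde Y_t$. These measurements commute
with everything the sender does, so they can be postponed.

Put $U_t=\tilde Y_{-t}$. Given $X_t=x$, the pair $(U_t,\hat S_t)$ is the outcome
of a POVM on $Z_t$: prepare the past conditionally on $X_t=x$, insert $Z_t$, and
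run the rest of the process. This defines a design $\pi_t$. The other slots
affect $\hat S_t$ only through the states $\sigma_x$, so $d(\pi_t)\le D$. Write
$\tilde b_t,\tilde c_t,\tilde k_t$ for its rates with $\tilde Y$ in place of
$Y$. Then
\begin{equation}\label{eq:dtcbound}
\DTC(\tilde Y^n)\le\sum_tI(\tilde Y_t;\tilde Y_{-t})\le\sum_t\tilde k_t .
\end{equation}

The constraint follows from a telescoping sum of Csisz\'ar--K\"orner type. Put
\[
\mathsf P_t=(X^{t+\ell_n-1},R^{t-1}),\qquad
\mathsf F_t=(\tilde Y_{t+1},\dots,\tilde Y_n),
\]
omitting indices above $n$. The inputs in $\mathsf P_t$ depend only on
$Z^{t-1}$. Hence $R_t$ is independent of $\mathsf P_t$ given $X_t$.

Dilate the measurement of $R_t$ to an isometry $R_t\to\tilde Y_tE_t$. Then
$\tilde b_t=I(U_t;E_t|\tilde Y_t,X_t)$. This does not decrease if $U_t$ is
replaced by $(\mathsf P_t,\mathsf F_t)$, from which $U_t$ is obtained by a
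measurement. Using the independence above and strong subadditivity,
\begin{align*}
\tilde b_t&\le I(\mathsf F_t;R_t|\mathsf P_t)-I(\mathsf F_t;\tilde Y_t|\mathsf P_t)
=H(\mathsf F_t|\mathsf P_t\tilde Y_t)-H(\mathsf F_t|\mathsf P_tR_t)\\
&\le H(\mathsf F_{t-1}|\mathsf P_t)-H(\tilde Y_t|X_t)-H(\mathsf F_t|\mathsf P_{t+1}).
\end{align*}
Sum over $t\ge s$. Since $\mathsf P_s$ contains $X_s,\dots,X_{s+\ell_n-1}$,
\[
\sum_{t\ge s}\tilde b_t
\le H(\mathsf F_{s-1}|\mathsf P_s)-\sum_{t\ge s}H(\tilde Y_t|X_t)
\le\sum_{t\ge s+\ell_n}\tilde c_t .
\]

Replacing $\tilde Y$ by $Y$ changes each rate by at most $2\varphi(\eps)$, with
$q=|\mathcal Y|$. Thus, for large $n$, the profile with steps
$\pi_1,\dots,\pi_n$ is $5\varphi(\eps)$-feasible. By \eqref{eq:dtcbound}, every
message satisfies $\DTC(\tilde Y^n)\le nr$ with
$r=F_{5\varphi(\eps)}(\alpha,D)+2\varphi(\eps)$. The true output is a function
of $\tilde Y^n$ after erasures. Theorem~\ref{thm:dtc} therefore gives
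$C(\alpha,D)\le r+7\gamma$ for every $\gamma>0$. Let $\gamma,\eps\to0$ and use
Lemma~\ref{lem:margin}. \qed

The rest of this section proves Theorem~\ref{thm:dtc}. We may take
$\Sigma=\{1,\dots,q\}$ with $q\ge2$. We first describe each law up to a factor
$e^{cn}$, with $c$ arbitrarily small. We then use the erasures to refine this to
a description in total variation.

\subsection{Restriction to a tame part}

For $\beta\in(0,1)$, define
$\DTC_\beta(Q)=H(Y)-\beta^{-1}H(Y|Y^{(\beta)})$. Let $f(p)=H(Y_A|A)$, where the
random set $A$ contains each index independently with probability $p$. Then
$f(0)=0$, and $f'(p)=\sum_tH(Y_t|Y_{A\setminus t},A\setminus t)$ is
nonincreasing. The quantities $\DTC(Q)$, $\DTC_\beta(Q)$, and
$\DTC(Q^{(\beta)})$ are the values at $p=0$ of three lines: the tangent of $f$
at $1$, its chord over $[1-\beta,1]$, and its tangent at $1-\beta$. Hence, for
$\beta\le\eps$,
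\begin{equation}\label{eq:order}
0\le\DTC_\eps(Q)\le\DTC_\beta(Q)\le\DTC(Q),\qquad
\DTC(Q^{(\beta)})\le\DTC_\beta(Q).
\end{equation}

Put $r'=r+2\gamma$. Call a law $P$ \emph{$\beta$-tame} if every law $Q\le10P$
satisfies $\DTC_\beta(Q)\le nr'$.

\begin{lemma}\label{lem:tame}
Fix $\beta$ and put $p=\gamma/(2(r+\gamma))$. If $n$ is large and
$\DTC(P)\le nr$, there is a set $E$ with $P(E)\ge p$ such that $P(\cdot|E)$ is
$\beta$-tame.
\end{lemma}
\begin{proof}
Let $g(y)=-\log P(y)+\beta^{-1}\E[\log P(y|Y^{(\beta)})\mid Y=y]$. For $Q\ll P$,
the chain rule gives
\begin{align*}
\E_Qg&=\DTC_\beta(Q)+D(Q\|P)
-\beta^{-1}\big(D(Q\|P)-D(Q^{(\beta)}\|P^{(\beta)})\big)\\
&\ge\DTC_\beta(Q)-\beta^{-1}D(Q\|P).
\end{align*}
Take $E=\{g\le n(r+\gamma)\}$. The choice $Q=P(\cdot|E)$ shows that
$\E_P[g\one_E]\ge-1/\beta$. Also $\E_Pg=\DTC_\beta(P)\le nr$. Thus
$P(E)\ge2p-o(1)$. Finally, if $Q\le10P(\cdot|E)$, the display gives
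$\DTC_\beta(Q)\le n(r+\gamma)+\beta^{-1}\log(10/p)$.
\end{proof}

\subsection{A decomposition into simple laws}

\begin{lemma}\label{lem:structure}
For every $q$ and $\delta>0$ there is a constant $C$ with the following
property. For each $n\ge2$ there is a set $\mathcal N$ of laws on $\Sigma^n$
with $\log|\mathcal N|\le n^C$, such that every law $Q$ on $\Sigma^n$ admits
random variables $(K,Y,\hat Y)$ with $K\in\mathcal N$, $Y\sim Q$, $\hat Y\sim K$
given $K$, and
\[
\E\,d_H(Y,\hat Y)\le\delta n,\qquad I(K;Y)\le\DTC(Q)+\delta n .
\]
\end{lemma}

The proof approximates $Q$ by a density with Lipschitz logarithmic gradient and
almost no extra Fisher information. It then runs a Markov chain for that density
and takes the starting point as the label. The first step is a measure analogue
of Lasry--Lions regularization \cite{LL}, analyzed by flow interchange
\cite{MMS}. The chain is the proximal sampler of \cite{LST}.

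\begin{proof}
View $Y$ as a vector in $\mathbb R^n$. Each $G$ below is a fresh standard
Gaussian vector, $\mathcal J$ is Fisher information, and
$\|X\|=(\E|X|^2)^{1/2}$. Put $A_t=Y+\sqrt t\,G$. By de Bruijn's identity, the
derivative of $h(X+\sqrt t\,G)$ is half the Fisher information, which is
nonincreasing in $t$ and at most $n/t$.

If $X$ contains independent Gaussian noise of variance $t$ and has density $p$,
then $\log p(x)+|x|^2/(2t)$ is convex. For any coupling of $X$ and $X'$, the
bound $h(X')\le-\E\log p(X')$ then gives
\begin{equation}\label{eq:cont}
h(X')\le h(X)+\sqrt{n/t}\,\|X-X'\|+\|X-X'\|^2/(2t);
\end{equation}
compare \cite{PW}. These facts also hold conditionally on a label.

We use constants $\tau\ll s\ll v$, independent of $n$ and $Q$. Take
$v=\delta/144$, with $s$ and $v$ multiples of $\tau$, and with $2s\le v$ and
$17\tau\le v$.

\emph{Step 1: Regularization.} For $t\in[v,2v]$, define
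\[
V(t)=\sup\Big\{h(M)-\frac{\|A_t-M\|^2}{4\tau}:\ \E[A_t|M]=M\Big\},
\]
where the supremum is over couplings. It is attained. Indeed,
$\E|M|^4\le\E|A_t|^4$, so the couplings form a weakly compact set on which
second moments are continuous and $h$ is upper semicontinuous.

By \eqref{eq:cont}, the objective is at most
$h(A_t)+\Delta\sqrt{n/v}-\Delta^2/(8\tau)$, where $\Delta=\|A_t-M\|$. Comparing
with $M=A_t$, we find that a maximizer $M_t$ satisfies
\begin{equation}\label{eq:V}
0\le V(t)-h(A_t)\le2\tau n/v,\qquad
\|A_t-M_t\|^2\le64\tau^2n/v\le16\tau n .
\end{equation}

Let $f$ be the density of $M_t$. We claim that, for each $z$ and almost every
$y$,
\begin{equation}\label{eq:mid}
f(y+z)f(y-z)\le f(y)^2e^{|z|^2/(2\tau)} .
\end{equation}
Otherwise \eqref{eq:mid} fails on a set $E$ of positive measure and small
diameter, on which the three densities are bounded and $f(y\pm z)$ is bounded
away from zero. For $y\in E$, move mass of density $\xi$ from each of $y\pm z$
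to $y$, independently of $A_t$ given $M_t$. This preserves the constraint. The
right derivative of the objective at $\xi=0$ is
\[
\int_E\Big[\log\frac{f(y+z)f(y-z)}{f(y)^2}-\frac{|z|^2}{2\tau}\Big]dy>0,
\]
which is a contradiction.

Put $B=M_t+\sqrt\tau\,G$. Its density has the form
\[
p(x)=\mathrm{const}\cdot e^{|x|^2/(2\tau)}
\int f(y)e^{-|y|^2/(4\tau)}\,e^{-|y-2x|^2/(4\tau)}\,dy .
\]
By \eqref{eq:mid}, $f(y)e^{-|y|^2/(4\tau)}$ is midpoint log-concave almost
everywhere. The Pr\'ekopa--Leindler inequality in its essential-supremum form
\cite{BL} says that
$\int\operatorname*{ess\,sup}_z\sqrt{f_1(y+z)f_2(y-z)}\,dy
\ge\sqrt{\int f_1\int f_2}$. It shows that the integral in $p(x)$ is log-concave
in $x$. Together with the convexity noted above and \eqref{eq:V}, this gives
\begin{equation}\label{eq:B}
-\tau^{-1}I\preceq\nabla^2\log p\preceq\tau^{-1}I,\qquad
\|A_t-B\|^2\le17\tau n .
\end{equation}

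Adding the same noise $\sqrt\tau\,G$ to $A_t$ and $M_t$ preserves the
constraint. Hence
\[
V(t+\tau)-V(t)\ge h(B)-h(M_t)\ge\tau\mathcal J(B)/2 .
\]
Average over $t=v,v+\tau,\dots,2v-\tau$. By \eqref{eq:V}, the average of
$\mathcal J(B)$ is at most that of $\mathcal J(A_t)$ plus $4\tau n/v^2$.
Replacing $A_t$ by $A_{t+2s}$ lowers the latter average by at most $2sn/v^2$. We
can therefore fix $t<2v$ with
\begin{equation}\label{eq:fisher}
\mathcal J(B)\le\mathcal J(A_{t+2s})+6sn/v^2 .
\end{equation}

\emph{Step 2: A Markov chain.} Let $\eta=\tau/2$ and $B_0\sim p$. Put
$C_j=B_j+\sqrt\eta\,G_j$, and draw $B_{j+1}$ from the posterior law of $B_j$
given $C_j$. The chain is stationary, and
\[
I(B_0;B_j)\ge I(B_0;C_j)\ge I(B_0;B_{j+1}),\qquad I(B_0;C_0)=O(n).
\]
So some $k\ge1$, bounded by a constant, satisfies
$I(B_0;B_k)-I(B_0;C_k)\le\eta sn/(2v^2)$. By de Bruijn's identity,
\[
\tfrac\eta2\mathcal J(C_k|B_0)\le h(C_k|B_0)-h(B_k|B_0)
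\le\tfrac\eta2\big(\mathcal J(B)+sn/v^2\big).
\]
With \eqref{eq:fisher}, this yields
\begin{equation}\label{eq:condfisher}
\mathcal J(B_k+\sqrt u\,G\,|\,B_0)\le\mathcal J(A_{t+2s})+7sn/v^2
\qquad(u\ge\eta).
\end{equation}

By \eqref{eq:B}, the posterior given $C_j=w$ has a potential $\Phi_w$ with
Hessian between $\tau^{-1}I$ and $3\tau^{-1}I$. Iterate
$x\mapsto x-a\nabla\Phi_w(x)+\sqrt{2a}\,G$ for $L_0$ steps, starting at $w$,
with $a<\tau/2$. By \cite[Theorem 1]{Dal}, the $W_2$ distance of the result from
the posterior is at most $(1-a/\tau)^{L_0}$ times the initial distance, plus
$6\sqrt{an}$. The initial distance has mean square $\eta n$. Thus constant $a$
and $L_0$ make the error an arbitrarily small multiple of $\sqrt n$ in mean
square.

Each iteration contracts $x$ by the factor $1-a/\tau$ and is
$(2a/\tau)$-Lipschitz in $w$. The result is therefore $2$-Lipschitz in $w$,
whatever $a$ and $L_0$ are. Couple each posterior draw with its approximation;
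the errors grow by a factor of at most $2$ per step of the chain. We obtain a
constant $L$, a standard Gaussian vector $g\in\mathbb R^{Ln}$ independent of
$B_0$, and $L$-Lipschitz maps $\Psi_{B_0}$ such that
\begin{equation}\label{eq:lip}
\|B_k-\Psi_{B_0}(g)\|\le\sqrt{vn}.
\end{equation}

\emph{Step 3: The information in the label.} Attach $A_t$ to $B_k$ by the
coupling in \eqref{eq:B}, independently of everything else given $B_k$. Put
$A_{t+u}=A_t+\sqrt u\,G$. Choose $\tau$ so small that \eqref{eq:cont} gives
\[
\big|h(A_{t+u}|B_0)-h(B_k+\sqrt u\,G\,|B_0)\big|\le s^2n/(4v^2)
\qquad(u=s,2s).
\]
By de Bruijn's identity and \eqref{eq:condfisher},
$I(B_0;A_{t+s})-I(B_0;A_{t+2s})\le4s^2n/v^2$. Hence $A=A_{t+u}$ satisfies, for
some $u\in[s,2s]$,
\begin{equation}\label{eq:relfisher}
\mathcal J(A|B_0)-\mathcal J(A)\le8sn/v^2 .
\end{equation}
The left side is the mean relative Fisher information of the conditional law of
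$A$ with respect to its marginal law.

Write $A^i$ for coordinate $i$ and $A^{-i}$ for the other coordinates. Given
$A^{-i}$, the law of $A^i$ is a mixture of Gaussians with means in $\Sigma$ and
a common variance $v'\in[v,3v]$. Its potential is $x^2/(2v')-\phi(x)$, with
$\phi$ convex and $\phi'\in[1/v',q/v']$. The average of $\phi$ over $[x-q,x+q]$
is within $q^2/v'$ of $\phi$ and has second derivative at most $1/(2v')$. The
Bakry--\'Emery criterion and the Holley--Stroock perturbation lemma \cite{BGL}
give a logarithmic Sobolev inequality whose constant depends only on $q$ and
$v$. For $s$ small, \eqref{eq:relfisher} therefore implies
$\sum_iI(B_0;A^i|A^{-i})\le\delta n$. Since
$h(A|B_0)\ge\sum_ih(A^i|A^{-i},B_0)$, we get
\[
I(B_0;A)\le\DTC(A)+\delta n\le\DTC(Q)+\delta n .
\]
The last step adds the noise one coordinate at a time. It uses data processing
in the identity
$\DTC(Y)=\DTC(Y_{-1})+\sum_{i>1}I(Y_1;Y_i|Y_{-\{1,i\}})$.

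Now redraw $Y$ from its posterior given $A$. Then $Y\sim Q$ and
$I(B_0;Y)\le I(B_0;A)$. By \eqref{eq:B} and \eqref{eq:lip},
$\|Y-\Psi_{B_0}(g)\|\le5\sqrt{vn}$.

\emph{Step 4: Counting.} Clip $\Psi_{B_0}$ to $[1,q]^n$; this does not increase
its distance from $Y$. Each coordinate is $L$-Lipschitz, so its Hermite
expansion beyond degree $l$ has squared norm at most $L^2/l$. Truncate at a
constant degree and round the coefficients. This approximates the map within
$\sqrt{vn}$ by a member of a fixed set of at most $\exp(n^C)$ polynomial maps.
Let $\hat Y$ be the value of that member, rounded to $\Sigma^n$, and let $K$ be
the law of $\hat Y$ given $B_0$. Then
$\E\,d_H(Y,\hat Y)\le4\cdot36\,vn=\delta n$, and $K$ is a function of $B_0$.
\end{proof}

\subsection{A coarse description}

\begin{lemma}\label{lem:coarse}
For every $c>0$ there is $\beta\in(0,\eps]$ with the following property. For
large $n$, there is a set $\mathcal M$ of measures of mass at most one, with
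$\log|\mathcal M|\le e^{n(r'+4\gamma)}$, such that every $\beta$-tame $P$
satisfies $P\{y:P(y)>e^{cn/2}\nu(y)\}\le1/10$ for some $\nu\in\mathcal M$.
\end{lemma}
\begin{proof}
Put $p_1=\gamma/(r'+2\gamma)$. Choose $\beta=\delta\le\min\{\eps,\gamma,1/4\}$
so small that $8\varphi(2\delta)/c\le p_1/4$. Let $E$ be any set with
$P(E)\ge1/10$, and let $Q=P(\cdot|E)$.

Apply Lemma~\ref{lem:structure} to $Q^{(\beta)}$, on the alphabet enlarged by
the erasure symbol, and draw the erased letters from their posterior. By
\eqref{eq:order} and tameness, we obtain $(K,Y,\hat Y)$ with $Y\sim Q$,
\[
I(K;Y)\le n(r'+\gamma),\qquad \E\,d_H(Y,\hat Y)\le2\delta n .
\]
Let $K^+$ be the law $K$ passed through the symmetric channel with error
probability $2\delta$ on the enlarged alphabet. Then
\[
-\E\log K^+(Y)\le H(\hat Y|K)+n\varphi(2\delta)\le H(Y|K)+2n\varphi(2\delta).
\]

Consider $\imath=\log(Q(Y|K)/Q(Y))$ and $\jmath=\log(Q(Y|K)/K^+(Y))$. The
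negative part of a log-likelihood ratio has mean at most one, and
$\Pr[\imath<-n]\le e^{-n}$. By Markov's inequality, the event
\[
-n\le\imath\le n(r'+2\gamma),\qquad\jmath\le cn/4
\]
has probability at least $p_1/2$ for large $n$. Fix a value $\kappa$ of $K$ and
a value of $\lfloor\imath\rfloor$ by the pigeonhole principle. This gives a set
$B\subset E$ with $Q(B|\kappa)\ge n^{-2}$, on which $Q(y|\kappa)/Q(y)$ varies by
at most a factor $e$. It follows that
\[
P(B)\ge e^{-n(r'+3\gamma)},\qquad
\frac{P(y)}{P(B)}\le e\,\frac{Q(y|\kappa)}{Q(B|\kappa)}
\le e^{cn/3}\kappa^+(y)\quad(y\in B).
\]

Start with $E=\Sigma^n$ and remove such sets until $P(E)<1/10$. This produces at
most $e^{n(r'+3\gamma)}$ disjoint sets $B_l$ with laws $\kappa_l$. Take
$\nu=\sum_lw_l\kappa_l^+$, where $w_l$ is $P(B_l)$ rounded down to an integer
power of $e$. Each term has $O(n|\mathcal N|)$ possible values, which gives the
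bound on $|\mathcal M|$.
\end{proof}

\subsection{Refinement after erasures}

Let $\mathsf E(z|y)$ denote the erasure channel with parameter $\eps$ on words.
Suppose that a joint law $Q$ of $(Y,Z)$ satisfies
$D(Q\|Q_Y\mathsf E)\le\kappa n$, with $\kappa\le1/4$. Apply Marton's
transportation inequality \cite{Marton} to the erasure pattern, given $Y$. It
couples $Z$ with a true erasure output $Y^{(\eps)}$ at expected Hamming distance
at most $n\sqrt\kappa$. Hence
\begin{equation}\label{eq:marton}
\big|H_Q(Y)-\eps^{-1}H_Q(Y|Z)-\DTC_\eps(Q_Y)\big|
\le\eps^{-1}n\varphi(\sqrt\kappa).
\end{equation}
For a law $\bar P$, let $\bar P(y|z)$ be the posterior under $\bar P\mathsf E$.
Within the support of $\bar P\mathsf E$, define
\[
\mathcal G=\big\{(y,z):\ -\log\bar P(y)+\eps^{-1}\log\bar P(y|z)
\le n(r'+\gamma)\big\}.
\]

\begin{lemma}\label{lem:fine}
There is $c\in(0,\gamma/2]$, depending only on $q,\eps,\gamma$, such that the
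following holds for large $n$ and every $\bar P$. Let $P\le e^{cn}\bar P$ range
over measures of mass at most one. Then the measures
\[
z\longmapsto\sum_yP(y)\mathsf E(z|y)\one_{\mathcal G}(y,z)
\]
have an $\ell^1$-net of radius $2e^{-cn/2}$ whose size has logarithm at most
$e^{n(r'+4\gamma)}$.
\end{lemma}

The proof bounds the number of large eigenvalues through the expansion of small
sets, an idea of Arora, Barak, and Steurer \cite{ABS}.

\begin{proof}
Define $Tf(z)=\E[f(Y)\one_{\mathcal G}(Y,Z)\mid Z=z]$ under $\bar P\mathsf E$.
The operator $\mathsf M=T^*T$ on $L^2(\bar P)$ is positive semidefinite, has a
nonnegative kernel, and contracts $L^1$ and $L^2$. Choose $\kappa>0$ with
$\eps^{-1}(\kappa+\varphi(\sqrt\kappa))\le\gamma$, and put
$\Omega=e^{n(r'+2\gamma)}$.

\emph{Small sets expand.} Suppose that $\one_B\mathsf M\one_B$ has top
eigenvalue $\lambda\ge e^{-\kappa n}$, with unit eigenvector $f\ge0$. Put $u=Tf$
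and
\[
Q(y,z)=\lambda^{-1}\bar P(y)\mathsf E(z|y)\one_{\mathcal G}(y,z)f(y)u(z).
\]
Its marginals are $\bar Pf^2$ and $\bar P^{(\eps)}u^2/\lambda$. The conditional
divergences of $Q$ from $\bar P\mathsf E$, given $Y$ and given $Z$, are
\[
\E_Q\log\frac{u(Z)}{\lambda f(Y)}\qquad\text{and}\qquad
\E_Q\log\frac{f(Y)}{u(Z)} .
\]
They sum to $-\log\lambda$, so each is at most $\kappa n$. As $Q$ is supported
on $\mathcal G$, \eqref{eq:marton} and \eqref{eq:order} give
\[
D(Q_Y\|\bar P)\le n(r'+\gamma)+\eps^{-1}\big(H_Q(Y|Z)+\kappa n\big)-H_Q(Y)
\le\log\Omega .
\]
Since $Q_Y$ is supported on $B$, it follows that $\bar P(B)\ge1/\Omega$.

\emph{Few eigenvalues are large.} Let $f\ge0$ and $\|f\|_1\le1$. The set
$\{f>\Omega\}$ has measure less than $1/\Omega$, and the rest of $f$ has
$L^2$-norm at most $\sqrt\Omega$. Therefore
\[
\|\mathsf Mf\|_2\le e^{-\kappa n/2}\|f\|_2+\sqrt\Omega .
\]
Iterate this $j=\lceil\kappa^{-1}\log q\rceil$ times, starting from
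$f_y=\one_{\{y\}}/\bar P(y)$. For large $n$,
\[
\Tr\mathsf M^{2j}=\sum_y\bar P(y)\|\mathsf M^jf_y\|_2^2
\le2q^ne^{-j\kappa n}+8\Omega\le10\Omega .
\]
With $c=\gamma/(4j)$, at most $10\Omega e^{\gamma n}$ singular values of $T$
exceed $e^{-cn}$.

The measure in the lemma has density $T(P/\bar P)$ with respect to
$\bar P^{(\eps)}$, and $\|P/\bar P\|_2\le e^{cn/2}$. So this density is within
$e^{-cn/2}$ of a ball of radius $e^{cn/2}$ in a fixed subspace of dimension at
most $10\Omega e^{\gamma n}$. A volumetric net of that ball completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dtc}}

Take $c$ from Lemma~\ref{lem:fine}, and then $\beta$ from
Lemma~\ref{lem:coarse}. Replace each $P_i$ by its $\beta$-tame restriction from
Lemma~\ref{lem:tame}. The errors grow by a factor of at most $1/p$, and
$\lambda_1+\lambda_2\le p/2$. Thus the new laws $P_i^{(\eps)}$ are at pairwise
total variation distance at least $1/2$.

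At least $N/|\mathcal M|$ messages have the same $\nu$ in
Lemma~\ref{lem:coarse}. Let $\bar P$ be the average of their laws. The set
$\{\bar P<\nu/10\}$ has $\bar P$-mass at most $1/10$, so it has $P_i$-mass at
most $2/10$ for at least half of them. For these messages, the set
$E_i=\{P_i\le e^{cn}\bar P\}$ satisfies $P_i(E_i)\ge7/10$.

We claim that the event $\{Y\in E_i,\ (Y,Z)\notin\mathcal G\}$ has probability
less than $1/10$ under $P_i\mathsf E$. Otherwise, let $Q$ be the conditional law
given this event. Then
\[
Q_Y\le10P_i,\qquad D(Q\|Q_Y\mathsf E)\le\log10,\qquad
D(Q_Y\|\bar P)\le cn+\log10 .
\]
By the definition of $\mathcal G$, \eqref{eq:marton}, \eqref{eq:order}, and
tameness,
\[
n(r'+\gamma)<H_Q(Y)+D(Q_Y\|\bar P)-\eps^{-1}H_Q(Y|Z)\le nr'+cn+o(n).
\]
This is impossible, because $c\le\gamma/2$.

Apply Lemma~\ref{lem:fine} to $P_i\one_{E_i}$. The resulting measure lies below
$P_i^{(\eps)}$ and has mass at least $6/10$. Two messages with the same net
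point would therefore have output laws at distance at most $4/10+o(1)$, which is
excluded. Hence $\log N\le\log2+2e^{n(r'+4\gamma)}$, and so
$\log\log N\le n(r+7\gamma)$ for large $n$. \qed

\section{Example}
\label{sec:ex}

Let $Y=(Y',V)$. Here $Y'$ is the output of a channel of capacity $C_0>0$ that
has an output letter reachable from every input. The state $S$ and the noise $V$
are independent uniform bits, independent of $(X,Y')$. The echo is the qubit
\[
\tfrac12\big(I+(-1)^Sa_1\tau_1+(-1)^Va_3\tau_3\big),
\qquad a_1,a_3>0,\quad a_1^2+a_3^2\le1,
\]
where $\tau_1,\tau_3$ are Pauli matrices. Use Hamming distortion. Assumptions
(A1) and (A2) hold, and every input attains $\Dm=(1-a_1)/2$.

Put $\psi(z)=\log2-H_2((1+z)/2)$. Let $z_0$ be the largest $z\le1$ with
$\psi(z)-\psi(a_3z)\le C_0$. Then, for $\Dm<D\le1/2$,
\begin{equation}\label{eq:example}
C(\alpha,D)=C_0+(1-\alpha)\,
\psi\Big(a_3\min\Big\{z_0,\ \sqrt{1-(1-2D)^2/a_1^2}\Big\}\Big).
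\end{equation}

For the upper bound, write each $\Lambda^x_u$ as a multiple of
$I+\mathbf r\cdot\boldsymbol\tau$, and let $\xi=|r_3|$, viewed as a function of
$(X,U)$. Then $I(U;Y|X)=\E\psi(a_3\xi)$ and $I(U;R|X)\ge\E\psi(\xi)$. The Bloch
vectors of the $\Lambda^x_{u,\hat s}$ average to $\mathbf r$, so
$1-2d(\pi)\le a_1\E\sqrt{1-\xi^2}$.

The quantity $\psi(a_3z)$ is an increasing concave function of $\psi(z)$ by
Mrs.\ Gerber's lemma \cite{WZ}, and $\psi(\sqrt{1-t^2})$ is concave in $t$
\cite{Wootters}. Define $z$ by $\psi(a_3z)=I(U;Y|X)$. Jensen's inequality gives
\[
b(\pi)\ge\psi(z)-\psi(a_3z),\qquad 1-2d(\pi)\le a_1\sqrt{1-z^2}.
\]
In a $0$-feasible profile, $b$ vanishes after time $1-\alpha$ and has average at
most $C_0$ before it. A second use of Jensen's inequality gives the upper bound
in \eqref{eq:example}. It is attained by a capacity-achieving input and the POVM
\[
\Lambda_{u,\hat s}=\tfrac14\big(I+(-1)^{\hat s}\sqrt{1-z^2}\,\tau_1
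+(-1)^uz\,\tau_3\big),
\]
where $z$ is the minimum in \eqref{eq:example} and $U$ is discarded after time
$1-\alpha$.

Thus $C(\alpha,D)\to C_0$ as $D\to\Dm$: the best estimate uses up the echo. With
a classical echo and equally good inputs, the capacity would not depend on $D$
at all.

\section{Conclusion}
\label{sec:concl}

Under (A1) and (A2), we determined the JIDAS capacity--distortion function for a
classical receiver and a noisy, delayed quantum echo, at all distortions above
the minimum. The converse separates an entropy inequality for the feedback
architecture from a general bound on identification in terms of dual total
correlation.

The converse is proved for sufficiently small error probabilities, which is what
the definition of capacity requires; we have not proved a strong converse. We
also leave open deterministic encoding, echoes that violate (A2), estimators
that must answer after each slot, and receivers with quantum outputs.

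\end{document}
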